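# Unanimity in Gradual Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A local valuation computes the value of an argument by aggregating the values of its direct attackers with a function $h$, then applying a non-increasing function $g$. Cayrol and Lagasquie-Schiex's generic definition leaves both functions open, and we ask which comparisons between arguments hold for every choice. We first characterise the preorderings that local valuations induce on a finite attack graph, and show that matching attackers against attackers misses some unanimous comparisons. We then prove that unanimity is coNP-complete, even on binary trees, and even for deciding whether an argument is always well-defended. For a fixed continuous $h$ on $[0,1]$ with $h(0,\dots,0)=0$, we obtain a dichotomy on acyclic graphs: unanimity over $g$ is polynomial if $h$ is the maximum, and coNP-hard otherwise. On acyclic graphs the problem is also polynomial with two values and coNP-complete with three. Finally, unanimous comparison remains coNP-hard for valuations that converge on every finite graph, use the sum, and have $g$ arbitrarily close to that of Besnard and Hunter's categoriser.

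## 1. Introduction

In Dung's (1995) framework, a debate is a set of arguments with an attack relation. A gradual valuation gives each argument a value on an ordered scale, and so ranks the arguments. Cayrol and Lagasquie-Schiex (2005) isolated a pattern shared by several valuations, which they call *local*. It has two components:

- an *aggregation* $h$, which combines the values of the direct attackers;
- a non-increasing function $g$, which turns this aggregate into the value of the attacked argument.

For example, the categoriser of Besnard and Hunter (2001) uses the sum and $g(x)=1/(1+x)$. The same division underlies the later modular semantics (Mossakowski & Neuhaus, 2018).

An application seldom dictates $g$ and $h$, so it is useful to know which conclusions do not depend on them. We call a comparison *unanimous* when it holds for all the valuations under consideration. In their Example 4, Cayrol and Lagasquie-Schiex derive a few such comparisons by hand and leave two arguments uncompared. Our question is the general one: **which comparisons are unanimous, and can they be recognised efficiently?**

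Several lines of work come close to this question:

- *Postulates.* Amgoud and Ben-Naim (2013) introduced counter-transitivity, which compares two arguments by matching their direct attackers. Bonzon, Delobelle, Konieczny and Maudet (2016) study which semantics satisfy such postulates and which postulates imply others. Amgoud and Beuselinck (2021) study when two semantics agree on their rankings.
- *Realisability.* Given a semantics and a ranking, one may look for a graph (Skiba et al., 2022) or for initial weights (Oren et al., 2022) producing this ranking. Here the graph is fixed and the semantics varies.
- *Centrality.* The closest result that we know concerns network games. Sadler (2022) shows that the comparisons shared by all equilibria of all games of strategic complements are captured by one preordering, derived from a recursive monotonicity axiom.

To our knowledge, the comparisons that the axioms of local valuations force on a given attack graph have not been determined. Sadler's result suggests that recursive matching should give all of them. We show that it does not, and that no polynomial-time method does unless P = NP. More precisely:

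- Local valuations induce exactly the complete preorderings that satisfy counter-transitivity and a condition on the best arguments (Theorem 1).
- Fix a continuous aggregation on $[0,1]$ that vanishes when all its inputs do. On acyclic graphs, unanimity over $g$ is polynomial for the maximum and coNP-hard for *every* other such aggregation (Theorem 2). Unanimity among all local valuations is coNP-complete, already on binary trees (Consequence 1).
- On acyclic graphs, hardness appears as soon as the scale has a third value (Theorem 3).
- Hardness persists for valuations that are arbitrarily close to the categoriser and, like it, converge on all finite graphs (Theorem 4).

Section 2 gives the definitions. Section 3 describes what the axioms force, and Section 4 contains the complexity results. We conclude in Section 5. The proofs are gathered in Appendix A.

## 2. Local valuations and unanimity

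An *argumentation system* $\langle\mathcal A,\mathcal R\rangle$ is a directed graph, always finite in this paper. The set of direct attackers of $A$ is $\mathcal R^-(A)$, and $A$ is a *leaf* if this set is empty. The *degree* of the graph is the largest size of a set $\mathcal R^-(A)$.

**Definition 1 (Local valuation, following Cayrol & Lagasquie-Schiex, 2005)** *A* scheme *consists of:*

- *a totally ordered set $W$ with least element $0$, and a set of* values *$V\subseteq W$ that contains $0$ and has a greatest element $1$;*
- *a function $h$ from finite sequences of values to $W$ that is symmetric, is non-decreasing in each input, does not decrease when an input is added, and satisfies $h()=0$ and $h(x)=x$;*
- *a non-increasing function $g:W\to V$ with $g(0)=1$ and $g(1)<1$.*

*A* valuation *for this scheme is a map $v:\mathcal A\to V$ such that $v(A)=g(h(v(A_1),\dots,v(A_n)))$ whenever $\mathcal R^-(A)=\{A_1,\dots,A_n\}$. It* induces *the complete preordering given by $v(A)\ge v(B)$. An argument is* well-defended *if none of its direct attackers has a strictly greater value.*

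A scheme has exactly one valuation on an acyclic graph. On a graph with cycles it may have none or several. We write $\kappa(x)=1/(1+x)$, so that the *categoriser* is the scheme with $V=[0,1]$, $W=[0,\infty)$, $h$ the sum and $g=\kappa$.

**Definition 2 (Unanimity)** *Let $\mathcal C$ be a class of schemes. We write $A\trianglerighteq_{\mathcal C}B$ if $v(A)\ge v(B)$ for every valuation $v$ of every scheme in $\mathcal C$. The subscript is omitted when $\mathcal C$ contains all the schemes. The* unanimity problem for $\mathcal C$ *is to decide, given a graph and two of its arguments, whether $A\trianglerighteq_{\mathcal C}B$.*

If $B$ is the only direct attacker of $A$, then $A\trianglerighteq_{\mathcal C}B$ says that $A$ is well-defended for all the valuations of $\mathcal C$.

For finite multisets $M,N$ over a preordered set, write $M\sqsubseteq N$ if some injection sends each element of $M$ to an element of $N$ that is at least as large. This is the group comparison of Amgoud and Ben-Naim (2013). The *rule* $F=g\circ h$ of any scheme is *antitone*:

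$$M\sqsubseteq N\ \Longrightarrow\ F(M)\ge F(N).\tag{1}$$

**Notation:** $[T_1,\dots,T_n]$ is the tree whose root is attacked by the roots of disjoint copies of the trees $T_1,\dots,T_n$. We identify a tree with its root, and write $k\times T$ for $k$ copies of $T$. A *binary* tree has degree at most 2. The *chains* are $L_0=[\,]$ and $L_{k+1}=[L_k]$.

We have $v(L_k)=g^k(1)$. By Property 1 of Cayrol and Lagasquie-Schiex (2005),

$$v(L_1)\le v(L_3)\le v(L_5)\le\dots\le v(L_4)\le v(L_2)\le v(L_0),\tag{2}$$

and these inequalities are strict when $g=\kappa$.

## 3. Unanimity among all the local valuations

### 3.1 The induced preorderings

On a finite scale, the division of a rule into $g$ and $h$ imposes almost nothing beyond (1).

**Lemma 1** *Let $V$ be a finite totally ordered set with least element $0$ and greatest element $1\ne0$.*

1. *A map $F$ from finite multisets over $V$ to $V$ is the rule of a scheme with values $V$ iff $F$ is antitone, $F(\{0\})=1$ and $F(\{1\})<1$.*
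2. *Given $v:\mathcal A\to V$, let $M_A$ be the multiset of the values of the direct attackers of $A$. Put $F_v(M)=1$ if $M\sqsubseteq\{0\}$, and otherwise*
$$F_v(M)=\max\bigl(\{0\}\cup\{v(A): M\sqsubseteq M_A\}\bigr).$$
*Then $v$ is a valuation for some scheme with values $V$ iff $F_v(\{1\})<1$ and $F_v(M_A)=v(A)$ for all $A$.*

**Theorem 1 (Representation)** *A complete preordering $\succeq$ on the arguments of a finite graph is induced by a local valuation iff it satisfies:*

**(CT)** *if $\mathcal R^-(A)\sqsubseteq\mathcal R^-(B)$ with respect to $\succeq$, then $A\succeq B$;*

**(Top)** *if $A$ is a leaf, $B\succeq A$ and $B\mathcal RC$, then $A\succ C$.*

(CT) is counter-transitivity. (Top) is a weak form of *void precedence*, the postulate that leaves are strictly better than attacked arguments. Both conditions can be checked in polynomial time, so the unanimity problem for the class of all schemes is in coNP.

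### 3.2 Comparison by matching

Theorem 1 suggests computing unanimous comparisons by applying (CT) repeatedly, starting from the leaves.

**Definition 3 (Matching preordering)** *In an acyclic graph, define recursively $A\succeq_m B$ iff there is an injection $\iota:\mathcal R^-(A)\to\mathcal R^-(B)$ with $\iota(C)\succeq_m C$ for all $C\in\mathcal R^-(A)$.*

**Property 1** *On acyclic graphs, $\succeq_m$ is a preordering computable in polynomial time, and $A\succeq_m B$ implies $A\trianglerighteq B$.*

**Example 1** *The graph of Example 4 of Cayrol and Lagasquie-Schiex (2005) is $A=[B,L_2,L_1,L_0]$ with $B=[L_2,L_1]$. They obtain $L_0\trianglerighteq L_2\trianglerighteq L_1$ and leave $A$ and $B$ uncompared. Matching adds $L_2\trianglerighteq B\trianglerighteq A$ and $L_1\trianglerighteq A$. The remaining pair does depend on the scheme. With $g=\kappa$ we have $v(L_1)=\frac12$, while $v(B)$ is $\frac6{13}$ for the sum and $\frac35$ for the maximum.*

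Matching is enough to tell whether two valuations can contradict each other somewhere in the graph.

**Property 2 (Graphs without disagreement)** *On an acyclic graph, $\trianglerighteq$ is complete iff $\succeq_m$ is complete, and the two relations then coincide.*

It is not enough for a given pair of arguments.

**Example 2 (Unanimity without matching)** *The trees $X=L_1$ and $Y=[L_1,L_1]$ are incomparable for $\succeq_m$. Consider*

$$A=\bigl[\,[X,Y]\,\bigr],\qquad B=\bigl[\,[X,X],\,[Y,Y]\,\bigr].$$

*If $v(X)\le v(Y)$, then $v([X,X])\ge v([X,Y])$. Otherwise $v([Y,Y])\ge v([X,Y])$. In both cases (1) gives $v(A)\ge v(B)$, so $A\trianglerighteq B$. However, $A\succeq_m B$ would require $X\succeq_m Y$ or $Y\succeq_m X$.*

Since the scale is totally ordered, one may reason by cases and use a different injection in each case. The next section shows how far this goes.

## 4. Unanimity and complexity

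### 4.1 From formulae to attack trees

The classical encodings of formulae in attack graphs represent a variable by a cycle of length two (Dimopoulos & Torres, 1996). In a tree, the scheme determines all the values. The truth assignment must therefore be stored in the scheme itself.

**Definition 4 (Switches)** *A scheme* sets *the trees $X_1,\dots,X_n$ to $\alpha\in\{0,1\}^n$ if there are values $\lambda<\eta$ such that:*

- *$g^3(h(\lambda,\lambda))\ge\eta$ and $g^3(\eta)\le\lambda$;*
- *$v(X_i)\le\lambda$ when $\alpha_i=0$, and $v(X_i)\ge\eta$ when $\alpha_i=1$.*

*The trees are* switches *for a class $\mathcal C$ if, for every $\alpha$, some scheme of $\mathcal C$ sets them to $\alpha$.*

Most schemes do not behave in this Boolean way. The first part of the next lemma ensures that such schemes cannot produce a false counterexample.

**Lemma 2** *Let $X_1,\dots,X_n$ be trees, and let $\theta$ be a formula built from literals on $x_1,\dots,x_n$ with binary conjunctions and disjunctions. One can build in polynomial time a tree $A=[B]$ such that:*

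1. *every scheme determines an assignment, independent of $\theta$, that satisfies $\theta$ whenever $v(B)>v(A)$;*
2. *if a scheme sets $X_1,\dots,X_n$ to a model of $\theta$, then $v(B)>v(A)$.*

*The tree consists of $O(|\theta|)$ copies of the $X_i$ and of $O(|\theta|)$ further arguments, each with at most two direct attackers.*

So, if the $X_i$ are switches for $\mathcal C$, then $A\trianglerighteq_{\mathcal C}B$ iff $\theta$ is unsatisfiable.

### 4.2 Fixed aggregation

**Definition 5 (Regular aggregation)** *Let $V=[0,1]$ and $W=[0,\infty)$. An aggregation $h$ as in Definition 1 is* regular *if, for each number of inputs, it is continuous and $h(0,\dots,0)=0$. The class of all the schemes with this $V$, $W$ and $h$ is denoted by $\mathcal S(h)$.*

The maximum, the sum, the bounded sum, the $p$-norms and the probabilistic sum used by Leite and Martins (2011) are regular. We assume neither associativity nor strict monotonicity, and $h$ may differ from the maximum only on a very small region.

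**Lemma 3** *Let $h$ be regular and different from the maximum on $[0,1]^d$. Given $n$, one can build in polynomial time $n$ trees of degree at most $d$, each of size $O(n^2)$, that are switches for the schemes of $\mathcal S(h)$ with continuous $g$.*

**Theorem 2 (Dichotomy)** *Fix a regular aggregation $h$ and an integer $d\ge2$.*

1. *If $h$ is the maximum on $[0,1]^d$, then on acyclic graphs of degree at most $d$ the relation $\trianglerighteq_{\mathcal S(h)}$ is a complete preordering. It is computed by a polynomial-time algorithm that does not depend on $d$.*
2. *Otherwise, the unanimity problem for $\mathcal S(h)$ is coNP-hard on trees of degree at most $d$, even when $B$ is the only direct attacker of $A$. The same holds for every class that contains the schemes of $\mathcal S(h)$ with $g$ continuous and strictly decreasing.*

**Consequence 1** *For the class of all schemes, and for $\mathcal S(\mathrm{sum})$, the unanimity problem is coNP-complete. So is the problem of deciding whether an argument is well-defended for all the valuations of the class. Both problems are already coNP-hard on binary trees.*

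One might hope to test unanimity by consulting a few well-chosen valuations. This fails without any complexity assumption.

**Consequence 2** *There is a constant $c$ such that, for all $n\ge1$, if $\trianglerighteq_{\mathcal C}$ coincides with $\trianglerighteq$ on all binary trees with at most $cn^3$ arguments, then $\mathcal C$ contains at least $2^n$ schemes.*

### 4.3 Fixed number of values

**Theorem 3** *Let $\mathcal V_k$ be the class of schemes with $|V|\le k$.*

1. *The unanimity problem for $\mathcal V_2$ is polynomial on acyclic graphs.*
2. *For each $k\ge3$, the unanimity problem for $\mathcal V_k$ is coNP-complete. It is coNP-hard on trees of unbounded degree, even when $B$ is the only direct attacker of $A$.*

If both $k$ and the degree are bounded, only finitely many rules need to be tried, and the problem is polynomial on acyclic graphs.

### 4.4 Convergent valuations close to the categoriser

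The schemes built for Lemma 3 may have several valuations on a graph with cycles. Gradual semantics are usually required to have exactly one, computable by iteration. We now show that this requirement does not remove the difficulty.

**Definition 6 (Neighbourhood of the categoriser)** *For $\varepsilon>0$, let $\mathcal N_\varepsilon$ be the class of schemes of $\mathcal S(\mathrm{sum})$ such that $g$ is continuous and strictly decreasing, $x\mapsto xg(x)$ is strictly increasing, and $|g(x)-\kappa(x)|\le\varepsilon$ for all $x$.*

The following property is obtained by the method that Pu, Luo, Zhang and Luo (2014) used for the categoriser.

**Property 3 (Convergence)** *A scheme of $\mathcal N_\varepsilon$ has exactly one valuation on every finite graph. Simultaneous iteration of its rule converges to this valuation from any initial values.*

**Theorem 4** *Fix $\varepsilon>0$. From a 3-CNF formula $\theta$ one can build in polynomial time a binary tree with two arguments $A$ and $B$ such that:*

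1. *if $\theta$ is unsatisfiable, then $v(A)\ge v(B)$ for every scheme;*
2. *if $\theta$ is satisfiable, then $v(B)>v(A)$ for some scheme of $\mathcal N_\varepsilon$.*

*So the unanimity problem is coNP-hard on binary trees for every class containing $\mathcal N_\varepsilon$.*

This also settles the complexity of reasoning from Amgoud and Ben-Naim's counter-transitivity postulates for complete rankings. Recall that *strict counter-transitivity* (SCT) requires $A\succ B$ when $\mathcal R^-(A)\sqsubseteq\mathcal R^-(B)$ holds through an injection that is not onto or that strictly improves some element.

**Consequence 3** *Deciding whether $A\succeq B$ in every complete preordering that satisfies (CT) and void precedence is coNP-complete, even on binary trees. The same is true if (SCT) is also required.*

## 5. Conclusion

We have studied the comparisons that survive every choice of a local valuation. Two kinds of results were obtained.

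- Regarding *what the axioms force*: they amount to counter-transitivity and the condition (Top). On acyclic graphs, matching tells in polynomial time whether two valuations can disagree, but not on which pairs.
- Regarding *complexity*: on acyclic graphs, unanimity is easy with two values or with the maximum. It is coNP-hard with three values, with any other regular aggregation, and in every neighbourhood $\mathcal N_\varepsilon$ of the categoriser.

Two points are left open. For a general regular aggregation we prove hardness only, and the exact complexity may depend on the aggregation. Also, Theorem 4 concerns the comparison of two arguments, and we do not know the complexity of being always well-defended within $\mathcal N_\varepsilon$.

## Appendix A. The proofs

**Proof (of Lemma 1)**

1. The conditions are clearly necessary. Conversely, let $W=V\times V$, with $(a,b)\le(a',b')$ iff $a>a'$, or $a=a'$ and $b\le b'$. Its least element is $(1,0)$. Put
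$$h(M)=(F(M),\max M),\qquad g(a,b)=a,$$
where $\max\varnothing=0$. Then $h$ is non-decreasing for $\sqsubseteq$, $g$ is non-increasing, and $g\circ h=F$. The map $x\mapsto h(\{x\})$ is strictly increasing and sends $0$ to $(1,0)=h(\varnothing)$. Identify $V$ with its image under this map. Then $h(x)=x$, $h()=0$, $g(0)=1$ and $g(1)=F(\{1\})<1$.

2. The map $F_v$ is antitone and $F_v(\{0\})=1$, so the conditions are sufficient by part 1. Conversely, let $v$ be a valuation for a rule $F$. By (1), $F_v\le F$. Hence $F_v(\{1\})<1$ and $v(A)\le F_v(M_A)\le F(M_A)=v(A)$. □

**Proof (of Theorem 1)** For an induced preordering, (CT) follows from (1). In (Top) we have $v(B)=1$, so $v(C)\le g(1)<1=v(A)$.

Conversely, assume (CT) and (Top). Let $V$ be the ordered set of the equivalence classes of $\succeq$, with a new least element $0$. If there is no leaf, add also a new greatest element. Call the greatest element $1$, and let $v(A)$ be the class of $A$. By (CT), leaves have value $1$.

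We apply Lemma 1(2). If $M_A\sqsubseteq\{0\}$, then $A$ is a leaf, since no argument has value $0$; so $F_v(M_A)=1=v(A)$. Otherwise $F_v(M_A)=v(A)$ by (CT). Finally, if $\{1\}\sqsubseteq M_C$, then $C$ has a direct attacker of value $1$. There is then a leaf, and (Top) gives $v(C)<1$. So $F_v(\{1\})<1$. □

**Proof (of Property 1)** Reflexivity and transitivity follow by induction on the length of the longest path leading to the arguments, using identities and compositions of injections. The same induction and (1) give $A\trianglerighteq B$ whenever $A\succeq_m B$. The relation is computed with one bipartite matching test for each pair of arguments. □

**Proof (of Property 2)** For $\succeq_m$, a leaf is strictly better than every attacked argument. So, if $\succeq_m$ is complete, it satisfies (CT) and (Top), and it is induced by a valuation. With Property 1, this shows that it equals $\trianglerighteq$.

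Suppose that $\succeq_m$ is not complete. Let $S$ be a minimal set that contains the direct attackers of its elements and on which $\succeq_m$ is not complete. Choose $A\in S$ attacking no element of $S$. By minimality, $\succeq_m$ is complete on $S'=S\setminus\{A\}$. So $A$ is incomparable with some $B\in S'$.

Extend $\succeq_m$ to a complete preordering on $S$ with the same equivalence classes. This can be done with $A\succ B$, and also with $B\succ A$. Each extension agrees with $\succeq_m$ on $S'$, which contains all the direct attackers of elements of $S$. So each satisfies (CT) and (Top) on $S$, and is induced by a scheme. The valuations of these two schemes on the whole graph restrict to their valuations on $S$. Hence $A$ and $B$ are incomparable for $\trianglerighteq$. □

**Proof (of Lemma 2)** We first note that, in every scheme and for every value $e$,

$$g(e)\ge e\iff g^3(e)\ge e.\tag{3}$$

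If $g(e)\ge e$, then $g^3(e)\ge g^2(e)$. This is enough when $g^2(e)\ge e$, and otherwise $g^3(e)\ge g(e)\ge e$. If $g(e)<e$, then $g^3(e)\le g^2(e)$. This gives $g^3(e)<e$ when $g^2(e)<e$, and otherwise $g^3(e)\le g(e)<e$.

*Construction.* Write $\langle T_1,\dots,T_k\rangle=[[[T_1,\dots,T_k]]]$. The value of this tree is $g^3(h(v(T_1),\dots,v(T_k)))$, which is antitone for $\sqsubseteq$. Define operations on trees by

$$\neg T=\langle T\rangle,\qquad S\vee T=\neg\langle S,T\rangle,\qquad S\wedge T=\langle\neg S,\neg T\rangle.$$

In every scheme, $\neg$ reverses the order of the values, $\vee$ and $\wedge$ are symmetric and non-decreasing, and

$$v(S\wedge T)\le v(\neg\neg S)\le v(S\vee T).\tag{4}$$

Associate two trees $P,Q$ with each subformula:

| Formula | $P$ | $Q$ |
|---|---|---|
| $x_i$ | $X_i\wedge X_i$ | $X_i\wedge\neg X_i$ |
| $\bar x_i$ | $\neg X_i\wedge\neg X_i$ | $X_i\wedge\neg X_i$ |
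| $\theta_1$ or $\theta_2$ | $P_1\vee P_2$ | $Q_1\vee Q_2$ |
| $\theta_1$ and $\theta_2$ | $\neg\neg(P_1\wedge P_2)$ | $(\neg\neg Q_1)\vee(\neg\neg Q_2)$ |

With the trees $P,Q$ of $\theta$, put $B=\langle\neg P,Q\rangle$ and $A=[B]$. Each of $P_1,P_2,Q_1,Q_2$ is used once, which gives the size bound.

*Part 1.* Given any scheme, put $\alpha_i=1$ iff $v(X_i)>v(\neg X_i)$. We show by induction that $v(P)\le v(Q)$ for every subformula that is false under $\alpha$. For literals and disjunctions this follows from monotonicity. For a conjunction in which, say, $\theta_1$ is false, (4) gives

$$v(P)\le v(\neg\neg\neg\neg P_1)\le v(\neg\neg\neg\neg Q_1)\le v(Q).$$

Suppose now that $\theta$ is false under $\alpha$. Let $e=v(B)$ and $z=v(\neg Q)$. Then $e\le z$, and $e\le v(\neg\neg P)\le v(\neg\neg Q)=g^3(z)$. Hence $g^3(e)\ge g^3(z)\ge e$. By (3), $v(A)=g(e)\ge v(B)$.

*Part 2.* Call a value *low* if it is at most $\lambda$, and *high* if it is at least $\eta$. By Definition 4, a tree $\langle S\rangle$ or $\langle S,T\rangle$ is high when all its inputs are low, and low when one of them is high. So $\neg,\vee,\wedge$ act on low and high values as the Boolean connectives. By induction, each $Q$ is low, and each $P$ is high or low according as its formula is true or false. As $\theta$ is true, $e=v(B)$ is high and $g^3(e)$ is low. By (3), $v(A)=g(e)<e$. □

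**Proof (of Lemma 3)** We divide part of the scale into $n$ successive cells. A value can pass from one cell to the next in two ways. One way replaces the bit that it carries by a bit stored in $g$, and the other preserves it. The tree $X_i$ uses the first way up to cell $i$, and the second afterwards.

*Step 1: triples.* Necessarily $d\ge2$. Let $\varphi(x)=h(d\times x)$. This function is continuous and non-decreasing, with $\varphi(x)\ge x$ and $\varphi(0)=0$. If $h(x_1,\dots,x_d)>\max x_i=c$, then $\varphi(c)>c$. Let $c_0<c$ be the largest fixpoint of $\varphi$ in $[0,c]$. Then $c_0<1$, and $\varphi(x)>x$ on $(c_0,c]$.

For every $t>c_0$ there is a *triple below $t$*, that is, numbers $u,\lambda,w$ with

$$c_0<u<\lambda<w<\varphi(u)<\varphi(\lambda)<\varphi(w)<t.$$

Indeed, by continuity at $c_0$, choose $y\in(c_0,c]$ with $\varphi(y)<t$, and then $x\in(c_0,y)$ with $\varphi(x)<\varphi(y)$. Let $\delta>0$ be the minimum of $\varphi(z)-z$ on $[x,y]$. Cut $[x,y]$ into finitely many intervals shorter than $\delta$. One of them, $[u,w]$, has $\varphi(u)<\varphi(w)$, and $w<u+\delta\le\varphi(u)$. The intermediate value theorem gives $\lambda$.

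*Step 2: cells.* For $0\le k<d$, a *cell of type $k$ below $t$* consists of numbers

$$c_0<a<s^0<s^1<a'<b^0<b^1<t$$

such that $b^\beta=H_k(s^\beta)$ for $\beta=0,1$, where

$$H_k(z)=h\bigl(z,\ k\times a',\ (d-1-k)\times a\bigr).$$

Given a triple below $t$, put $a=u$ and $a'=w$. We have $H_0(a)=\varphi(a)<\varphi(a')=H_{d-1}(a')$, and $H_k(a')=H_{k+1}(a)$ for $k<d-1$. So $H_k(a)<H_k(a')$ for some $k$. By continuity, there are $s^0<s^1$ in $(a,a')$ with $H_k(s^0)<H_k(s^1)$. These two numbers lie in $[\varphi(a),\varphi(a')]$, so we have a cell below $t$.

As there are finitely many types, some type $k$ occurs below every $t>c_0$. We fix this $k$, which depends only on $h$ and $d$.

Choose a triple $u,\lambda,w$ below $1$. Then choose cells of type $k$ numbered $n,n-1,\dots,1$, with cell $n$ below $u$ and cell $j$ below $a_{j+1}$ for $j<n$. Finally choose $a_0\in(c_0,c]$ with $\varphi(a_0)<a_1$. Put $a_{n+1}=s^0_{n+1}=u$ and $s^1_{n+1}=\lambda$.

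*Step 3: the function $g$.* Given $\alpha\in\{0,1\}^n$, define $f$ on a finite set $D\subset(0,\varphi(w))$ by the following table, in which $j$ runs from $1$ to $n$:

| $x$ | $a_0$ | $\varphi(a_0)$ | $a_j$ | $s_j^0,\ s_j^1$ | $a'_j$ | $b_j^0$ | $b_j^1$ | $w$ | $\varphi(u)$ | $\varphi(\lambda)$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $f(x)$ | $a_1$ | $s_1^0$ | $a'_j$ | $b_j^{\alpha_j}$ | $a_{j+1}$ | $s_{j+1}^0$ | $s_{j+1}^1$ | $\lambda$ | $\lambda$ | $w$ |

When the cells are read in the order $1,\dots,n$, the first row is increasing and the second is non-decreasing. So $f$ is non-decreasing, with values in $[a_1,w]$.

Let $x\mapsto x^*$ be a strictly decreasing map from $[0,1]$ into $(\varphi(w),1)$. Prescribe

$$g(0)=1,\quad g(x)=f(x)^*\ \ (x\in D),\quad g(\varphi(w))=w,\quad g(y^*)=y\ \ (y\in f(D)),\quad g(1)=a_0.$$

These five groups of points are listed from left to right, and the prescribed values are non-increasing. Interpolate linearly, and keep $g$ constant after $1$. This gives a scheme of $\mathcal S(h)$ with $g$ continuous and $g^2=f$ on $D$.

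Put $\eta=\lambda^*=g(w)$, so that $\lambda<\eta$. Since $h(\lambda,\lambda)\le\varphi(\lambda)$,

$$g^3(h(\lambda,\lambda))\ge g^3(\varphi(\lambda))=g(w)=\eta,\qquad g^3(\eta)=g^2(\lambda)\le g^2(w)=\lambda.$$

*Step 4: the trees.* We have $v(L_1)=a_0$. The table then gives $v(L_{4j-1})=a_j$ and $v(L_{4j+1})=a'_j$ for $1\le j\le n$. Define

$$S_1=[[d\times L_1]],\qquad S_{j+1}=[[[[S_j]]]],$$
$$K_j(T)=[[\,T,\ k\times L_{4j+1},\ (d-1-k)\times L_{4j-1}\,]].$$

Then $v(S_1)=s_1^0$, and by induction $v(S_{j+1})=f(b_j^{\alpha_j})=s_{j+1}^{\alpha_j}$. Moreover, if $v(T)=s_j^\beta$, then $v(K_j(T))=f(b_j^\beta)=s_{j+1}^\beta$.

Let $Y_i$ be obtained from $S_{i+1}$ by applying $K_{i+1},\dots,K_n$ in turn (none if $i=n$). Its value is $s_{n+1}^{\alpha_i}$. We finish as follows:

| Tree | Value if $\alpha_i=0$ | Value if $\alpha_i=1$ |
|---|---|---|
| $Y_i$ | $u$ | $\lambda$ |
| $Y_i'=[[d\times Y_i]]$ | $f(\varphi(u))=\lambda$ | $f(\varphi(\lambda))=w$ |
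| $Y_i''=[d\times Y_i']$ | $g(\varphi(\lambda))=w^*$ | $g(\varphi(w))=w$ |
| $X_i=[[[Y_i'']]]$ | $g^2(w)=\lambda$ | $g(\lambda)\ge g(w)=\eta$ |

So the scheme sets $X_1,\dots,X_n$ to $\alpha$. The trees depend only on $n,d,k$. They have degree at most $d$ and size $O(n^2)$. □

**Proof (of Theorem 2)**

1. Padding with zeros shows that $h$ is also the maximum on fewer than $d$ inputs. Order the natural numbers as in (2), by $1\prec3\prec5\prec\dots\prec4\prec2\prec0$. Put $r(A)=0$ for a leaf. Otherwise put $r(A)=1+r(B)$, where $B$ is a direct attacker of $A$ with $r(B)$ greatest for $\prec$. (This is the remoteness function of combinatorial games; see Smith, 1966.) By induction and (2), $v(A)=g^{r(A)}(1)$ for every $g$. Since (2) is strict for $g=\kappa$, we have $A\trianglerighteq_{\mathcal S(h)}B$ iff $r(A)\succeq r(B)$.

2. Apply Lemma 2 to the switches of Lemma 3. If $\theta$ is unsatisfiable, then $v(A)\ge v(B)$ for every scheme. If $\theta$ is satisfiable, then $v(B)>v(A)$ for a scheme of $\mathcal S(h)$ with $g$ continuous. Replace $g$ by $(1-\zeta)g+\zeta\kappa$, which is continuous and strictly decreasing for $0<\zeta<1$. The values on a finite tree depend continuously on $\zeta$, so $v(B)>v(A)$ still holds for small $\zeta$. □

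**Proof (of Consequence 1)** Hardness is Theorem 2(2) for the sum and $d=2$. Being always well-defended is a conjunction of unanimous comparisons, so it remains to put the unanimity problem in coNP. For the class of all schemes, this follows from Theorem 1.

For the sum, given $v:\mathcal A\to[0,1]$, write $\Sigma_C=\sum_{E\in\mathcal R^-(C)}v(E)$. Then $v$ is a valuation for some $g$ iff, for all $C$ and $C'$,

$$\Sigma_C\le\Sigma_{C'}\Rightarrow v(C)\ge v(C'),\qquad \Sigma_C=0\Rightarrow v(C)=1,\qquad \Sigma_C\ge1\Rightarrow v(C)<1.$$

Necessity is clear. For sufficiency, take $g(0)=1$ and $g(x)=\max(\{0\}\cup\{v(C):\Sigma_C\ge x\})$ for $x>0$.

To refute unanimity, guess the relative order of $0$, $1$ and the $\Sigma_C$. This order, the conditions above and $v(B)>v(A)$ then form a system of weak and strict linear inequalities, whose feasibility is decidable in polynomial time. □

**Proof (of Consequence 2)** Take the binary switches of Lemma 3 for the sum. For each $\alpha\in\{0,1\}^n$, apply Lemma 2 to the conjunction of $n$ literals whose only model is $\alpha$. The tree has $O(n^3)$ arguments, and $A\trianglerighteq B$ fails in it. So some scheme of $\mathcal C$ has $v(B)>v(A)$. By Lemma 2(1), the assignment determined by this scheme is $\alpha$. Distinct assignments thus need distinct schemes. □

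**Proof (of Theorem 3)**

1. By Lemma 1(1), the rules on $\{0,1\}$ are indexed by $t\in\{1,2,\dots,\infty\}$: $F(M)=1$ iff $1\notin M$ and $|M|\le t$. It suffices to evaluate the graph for $t=1,\dots,|\mathcal A|$.

2. A counterexample $v$ can be checked with Lemma 1(2), so the problem is in coNP. For hardness, we build switches with $V=\{0,\frac12,1\}$ for $n\ge2$. Let
$$U=[2n\times L_1],\qquad X_i=[\,i\times U,\ 2(n-i)\times L_1\,],$$
and let $M_i$ be the multiset with $i$ copies of $\frac12$ and $2(n-i)$ copies of $0$. If $M_i\sqsubseteq M_j$, then counting the halves gives $i\le j$, and comparing the sizes gives $i\ge j$.

   Given $\alpha$, put $F(M)=0$ if $1\in M$, or if $M_i\sqsubseteq M$ for some $i$ with $\alpha_i=0$. In the remaining cases, put $F(M)=\frac12$ if $|M|\ge2n$, and $F(M)=1$ otherwise. This map is antitone, with $F(\{1\})=0$ and $F(\{0\})=F(\{0,0\})=1$. By Lemma 1(1), it is the rule of a scheme. We get $v(L_1)=0$, $v(U)=\frac12$ and $v(X_i)=F(M_i)=\alpha_i$. So the scheme sets the $X_i$ to $\alpha$, with $\lambda=0$ and $\eta=1$, and Lemma 2 applies. □

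**Proof (of Property 3)** Let $\Phi$ be the update map on $[0,1]^{\mathcal A}$. It is continuous and order-reversing, and $\Phi(\mathbf 0)=\mathbf 1$. So the even iterates of $\mathbf 1$ decrease to a limit $p$ and the odd iterates increase to a limit $q\le p$, with $\Phi(p)=q$ and $\Phi(q)=p$. For $k\ge1$, the $k$-th iterate of any point lies between $\Phi^{k-1}(\mathbf 1)$ and $\Phi^k(\mathbf 1)$. It therefore suffices to prove $p=q$.

As $g$ is positive, so is $q$. Suppose that $\mu=\max_A p(A)/q(A)>1$, and let $A$ attain this maximum. Then $A$ is not a leaf, so $s=\sum_{B\in\mathcal R^-(A)}q(B)>0$. Since $xg(x)$ is strictly increasing,

$$q(A)\ge g(\mu s)>g(s)/\mu=p(A)/\mu,$$

which is a contradiction. □

**Proof (of Theorem 4)**

*Step 1: constants.* Put $t_0=\sqrt5-1$ and $t_{k+1}=2\kappa(t_k)$. Then $t_{k+1}-1=(1-t_k)/(1+t_k)$. So the $t_k$ are distinct and different from $1$, and they lie in $[0.89,1.11]$ for $k\ge1$.

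Let $\omega_0=\min(\varepsilon/2,1/10)$. The numbers $\kappa^\ell(1)$ lie in $[\frac12,\frac23]$ for $\ell\ge1$ and converge to $t_0/2$. Fix an integer $r\ge0$ such that $|2\kappa^\ell(1)-t_0|\le\omega_0/5$ for all $\ell>2r$. This integer depends only on $\varepsilon$.

*Step 2: construction.* By repeating literals and clauses, assume that $\theta$ has $2^q$ clauses of four literals each, on the variables $x_1,\dots,x_n$. Write it as a balanced binary formula.

*Layer 1* consists of the trees

$$U_i=[L_{\ell(i)},L_{\ell(i)}],\qquad \ell(i)=2(r+n-i)+1,\qquad -n\le i\le n.$$

*Layer $k+1$* consists of all the trees $[S,T]$ with $S$ and $T$ in layer $k$. Put

$$\bot_1=U_{-n},\quad \top_1=U_n,\quad \bot_{k+1}=[\top_k,\top_k],\quad \top_{k+1}=[\bot_k,\bot_k].$$

By (1) and (2), $v(U_i)$ is non-decreasing in $i$ for every scheme. By induction, $v(\bot_k)\le v(T)\le v(\top_k)$ for every $T$ in layer $k$.

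In layer 2, let $O=[U_0,U_0]$ and $Z_i=[U_{-i},U_i]$. Associate with each subformula two trees $P,Q$ of the same layer, as follows. In the last row, $k$ is the layer of $P_1,Q_1,P_2,Q_2$.

| Formula | $P$ | $Q$ |
|---|---|---|
| $x_i$ | $[O,\top_2]$ | $[Z_i,\top_2]$ |
| $\bar x_i$ | $[Z_i,\bot_2]$ | $[O,\bot_2]$ |
| $\theta_1$ or $\theta_2$ | $[Q_1,Q_2]$ | $[P_1,P_2]$ |
| $\theta_1$ and $\theta_2$ | $[[P_1,Q_2],[Q_1,P_2]]$ | $[[Q_1,Q_2],\bot_{k+1}]$ |

The trees $P,Q$ of $\theta$ lie in layer $K=5+2q$. Put $A=Q$ and $B=P$, and output the tree $[A,B]$. Its size is $O(4^q(n+r))$, which is polynomial.

*Step 3: proof of part 1.* Given any scheme, declare $x_i$ true iff $v(Z_i)>v(O)$. We show that $v(P)\le v(Q)$ for every false subformula. For literals and disjunctions, this follows from (1). Consider a conjunction in which $\theta_1$ is false; the other case is symmetric. Then

$$v([P_1,Q_2])\ge v([Q_1,Q_2])\quad\text{and}\quad v([Q_1,P_2])\ge v(\bot_{k+1}),$$

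and (1) gives $v(P)\le v(Q)$. If $\theta$ is unsatisfiable, we obtain $v(B)\le v(A)$.

*Step 4: scores.* Fix a model of $\theta$, and put $\sigma_i=1$ if $x_i$ is true and $\sigma_i=-1$ otherwise. We give a real *score* $y$ to the finitely many trees of layers $1,\dots,K$. In layer 1, put

$$y(U_i)=3i\quad(i\ge0),\qquad y(U_{-i})=-3i-\sigma_i\quad(i\ge1).$$

This score increases with the index. In layer $k\ge2$, put $y([S,T])=\gamma_k(y(S)+y(T))$, with the following non-increasing functions $\gamma_k$.

- $\gamma_2(t)=-t$. Thus $y(O)=0$, $y(Z_i)=\sigma_i$, $y(\bot_2)\le-6$ and $y(\top_2)\ge4$.
- $\gamma_3(t)$ is $1$ for $t<y(\bot_2)$, is $-1$ for $t>y(\top_2)$, and is $0$ otherwise.
- For $k\ge4$, $\gamma_k$ sends the distinct sums that occur, taken in decreasing order, to $1,3,9,\dots$

For a literal, $y(P)-y(Q)$ is $1$ if the literal is true and $0$ if it is false. Since $\gamma_4$ and $\gamma_5$ are strictly decreasing, $y(P)>y(Q)$ for every clause.

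Consider a conjunction with $y(P_1)>y(Q_1)$ and $y(P_2)>y(Q_2)$. The scores of $[P_1,Q_2]$ and $[Q_1,P_2]$ are each at most one third of the score of $[Q_1,Q_2]$, and all the scores in this layer are positive. So their sum is less than $y([Q_1,Q_2])+y(\bot_{k+1})$, and $y(P)>y(Q)$. By induction, $y(B)>y(A)$.

*Step 5: realising the scores with one function $g$.* Choose $\omega_1,\dots,\omega_{K-1}$ in $(0,\omega_0]$ so that the intervals $J_k=[t_k-\omega_k,t_k+\omega_k]$, for $0\le k<K$, are disjoint subsets of $(\frac23,\frac32)\setminus\{1\}$.

We use the sum and take $g=\kappa\circ\rho$, where $\rho$ is the identity outside the interiors of the $J_k$. In particular, $v(L_\ell)=\kappa^\ell(1)$ for all $\ell$. We define $\rho$ on $J_0,J_1,\dots$ in turn, with numbers $\delta_1,\delta_2,\dots>0$ such that

$$v(T)=t_k/2+\delta_k\,y(T)\quad\text{for every }T\text{ in layer }k.\tag{5}$$

Let $\Sigma(T)$ be the sum of the values of the direct attackers of $T$. Before treating $J_k$, we require two facts on layer $k+1$:

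- $\Sigma(T)$ is within $\omega_k/5$ of $t_k$;
- $y(T)$ is a non-increasing function of $\Sigma(T)$.

They hold for $k=0$, by the choice of $r$ and because $\Sigma(U_i)=2\kappa^{\ell(i)}(1)$ is strictly decreasing in $i$.

Given these facts, prescribe

$$\rho(\Sigma(T))=\kappa^{-1}\bigl(t_{k+1}/2+\delta_{k+1}\,y(T)\bigr)$$

for $T$ in layer $k+1$, and interpolate linearly on $J_k$. As $\delta_{k+1}\to0$, the prescribed values tend to $t_k$. The slopes between prescribed points are non-negative and tend to $0$. The two outer slopes tend to limits in $(0,\frac54]$. So for small $\delta_{k+1}$ all the slopes lie in $[0,\frac43]$, and (5) holds in layer $k+1$.

If $k+1<K$, then in layer $k+2$ we have $\Sigma([S,T])=t_{k+1}+\delta_{k+1}(y(S)+y(T))$. So the two facts hold at the next stage, provided $\delta_{k+1}$ is small enough.

The resulting $\rho$ is continuous and non-decreasing, and it maps each $J_k$ to itself. Hence $|g(x)-\kappa(x)|\le|\rho(x)-x|\le2\omega_0\le\varepsilon$. Except at finitely many points, the derivative of $xg(x)=x/(1+\rho(x))$ has the sign of $1+\rho(x)-x\rho'(x)$. This number is $1$ outside the $J_k$. Inside them it is at least

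$$1+\bigl(x-\tfrac15\bigr)-\tfrac43x>0,$$

because $x<\frac32$. So $xg(x)$ is strictly increasing.

By (5) and Step 4, $v(B)>v(A)$. Finally, replace $g$ by $(1-\zeta)g+\zeta\kappa$ with $0<\zeta<1$. This scheme belongs to $\mathcal N_\varepsilon$, and by continuity $v(B)>v(A)$ still holds for small $\zeta$. □

**Proof (of Consequence 3)** The postulates can be checked in polynomial time on a given complete preordering, by sorting the direct attackers. So both problems are in coNP.

For hardness, use the tree of Theorem 4. A complete preordering satisfying (CT) and void precedence is induced by a valuation, by Theorem 1. So it has $A\succeq B$ if $\theta$ is unsatisfiable. If $\theta$ is satisfiable, a scheme of $\mathcal N_\varepsilon$ gives $B\succ A$. This scheme uses the sum, positive values and a strictly decreasing $g$, so its preordering satisfies (CT), (SCT) and void precedence. □
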